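# When Does Rational Learning Lead to Equilibrium? A Classification of Two-Player Monitoring Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players, each with at least two actions, repeat a finite game with discounting. Each knows his own payoff function, sees only his own actions and private signals, and best responds to a belief that gives positive probability to the opponent's strategy. Kalai and Lehrer showed that under perfect monitoring their play approaches Nash equilibrium. We find all finite monitoring structures under which, for all payoffs and all such beliefs, the distribution of future actions and signals approaches equilibrium.

The answer is read off the matrix of probabilities of the two players' observations. Play always approaches lotteries over Nash equilibria if and only if signals identify the opponent's mixed action and the matrix is a direct sum of rank-one blocks. It always approaches correlated equilibria if and only if identification holds and the matrix either has this form or has the same rank as its submatrix for each action pair. Almost every monitoring structure fails both tests. In a fixed game, however, nearly perfect monitoring yields nearly Nash play at most dates.

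## 1. Introduction

The theorem of Kalai and Lehrer (1990, 1993a) derives equilibrium from individual optimization. Players who update by Bayes' rule, and whose beliefs contain a grain of truth, cannot avoid coming close to a Nash equilibrium of the repeated game. The theorem assumes that all actions are seen. In many applications they are not. Firms see their own sales, partners see joint output, and employers see reports that their workers do not. How much must the players see for the conclusion to survive?

One would expect it to be enough that signals statistically identify the opponent's action. This does let a player learn what the opponent is doing. But a player who cares about the future must also judge how the opponent would react to a change in his own behavior, and that reaction passes through signals he does not see.

We answer the question for two players and arbitrary finite monitoring. An *observation* of a player consists of his action and his signal. Let $K$ be the matrix whose rows are player one's observations, whose columns are player two's, and whose entries are the probabilities of the signals given the actions. For any fixed discount factors there are exactly three cases.

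(i) Signals identify actions and $K$ is a direct sum of rank-one blocks. Then rational learning leads to Nash equilibrium in every game.

(ii) Signals identify actions and $K$ is not of this form, but fixing the two actions never lowers its rank. Then the actual strategies become approximate best responses to each other, and play approaches correlated equilibrium in every game. In some games it does not approach lotteries over Nash equilibria.

(iii) Under every other structure there is a game in which rational learners do not approach even the correlated equilibria of the repeated game.

Throughout, "play" means the joint distribution of actions and signals. Case (iii) contains almost all structures. It contains every conditionally independent structure with full support, however small the noise, and every binary public signal with full support. Our general counterexamples for this case give one player constant payoffs. We also show that the failure is limited near perfect monitoring: for a fixed game and small enough errors, play is close to a perfect-monitoring Nash equilibrium at most dates, whatever beliefs the rational learners hold.

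Earlier work on imperfect monitoring weakens the conclusion, restricts the beliefs, or changes the behavior. Kalai and Lehrer (1995) obtain convergence to subjective equilibria, which may rest on false beliefs about untried strategies. Fudenberg and Levine (1993), Kalai and Lehrer (1993b), and Battigalli et al. (2015) give sufficient conditions for such self-confirming play to be Nash play. Cripps, Mailath and Samuelson (2004, 2007) study beliefs about a given commitment type. They give conditions under which reputations vanish and, with public monitoring, play approaches correlated equilibrium. Wyeth et al. (2025) reach equilibrium in very general unknown environments, using Thompson sampling in place of optimization. We know of no earlier necessary and sufficient condition on the monitoring.

An example shows what can go wrong. Take the game of Chicken, in which $(C,C)$ pays 6 to each player, $(D,D)$ pays 0, and $(D,C)$ pays 7 to the player of $D$ and 2 to the other. Each player receives a private report of the other's action. The reports are wrong with probability $1/3$, independently. Both players choose $C$ at even dates. At odd dates they toss fresh coins and choose $D$ with probability $1/3$, which is the mixed equilibrium of the stage game.

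Each is nearly sure, however, that the other tosses no coin and plays $D$ exactly when he has just received the report $D$. Under this theory a deviation at an even date gains 1 now and loses $4/3$ next time. With a discount factor above $3/4$, and a small enough prior probability on the truth, neither player deviates. Both theories then predict the same observations forever. Yet each player could gain 1 at every even date with no consequence at all. Under perfect monitoring a false threat can be made real by changing the strategies at histories that never occur. Here every report occurs, so that repair is not available.

The two positive cases are the two ways of escaping this difficulty. In case (i), a deviation either leads to a public history that the player learns about anyway, or is publicly exposed. In case (ii), he can compute the effect of any deviation by linear algebra from what he already observes. The main work of the paper is to show that there is no third way.

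## 2. The Model and Assumptions

### 2.1 The Repeated Game

The players have finite action sets $A$ and $B$, each with at least two elements, and finite signal sets $Y_1$ and $Y_2$. At each date $t=0,1,\dots$ they choose actions $(a,b)$, and signals are drawn with probabilities $\pi(y_1,y_2\mid a,b)$. We call $\pi$ the *monitoring structure*.

Player one observes $x=(a,y_1)$ and player two observes $w=(b,y_2)$. Their histories before date $t$ are $h_t=(x_0,\dots,x_{t-1})$ and $h'_t=(w_0,\dots,w_{t-1})$. A strategy assigns a mixed action to each of the player's own histories. We write $f_h$ for the continuation of the strategy $f$ after $h$.

A *path* is a sequence $(x_t,w_t)_{t\ge0}$. A pair of strategies $(f,g)$ induces a distribution $\mu_{f,g}$ on paths, called its *play*. We compare plays by the metric

$$d(\mu,\nu)=\sum_{m\ge1}2^{-m}\|\mu-\nu\|_m ,$$

where $\|\cdot\|_m$ is total variation distance on the first $m$ dates.

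### 2.2 Payoffs and Equilibria

Discount factors $\lambda_1,\lambda_2\in(0,1)$ are arbitrary and fixed throughout. Given stage payoffs $u_i:A\times B\to\mathbb R$, let

$$U_i(f,g)=E_{f,g}\sum_{t\ge0}\lambda_i^t\,u_i(a_t,b_t).$$

A *correlated equilibrium* is a distribution on pairs of pure strategies of the repeated game, such that each player's strategy is almost surely a best response to the conditional distribution of the other's.

Let $\mathcal C$ be the set of plays of correlated equilibria. Let $\mathcal N$ be the closed convex hull of the plays of Nash equilibria. Lotteries must be allowed in $\mathcal N$ because the equilibrium that is learned may be random. Both sets are compact and convex, and $\mathcal N\subseteq\mathcal C$ (see the Appendix).

### 2.3 Behavior Assumptions

Player one's belief is a strategy $\tilde g$ of player two. It contains a *grain of truth* if it is a mixture $\alpha g+(1-\alpha)\hat g$, where $g$ is the strategy actually used and $\alpha>0$. Player two's belief $\tilde f$ is treated in the same way. We call $(f,g)$ a pair of *rational learners* if each strategy is a best response to a belief containing a grain of truth.

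Let $\mu^t$ be the distribution under $(f,g)$ of the path from date $t$ on.

**Definition.** Under $\pi$, *rational learning leads to Nash equilibrium* if $d(\mu^t,\mathcal N)\to0$ for all stage payoffs and all pairs of rational learners. It *leads to correlated equilibrium* if the same holds with $\mathcal C$ in place of $\mathcal N$.

The second requirement is mild. The continuation of any Nash equilibrium, from any date, has its play in $\mathcal C$.

### 2.4 Three Properties of Monitoring

For $x=(a,y_1)$ and $w=(b,y_2)$ put

$$K(x,w)=\pi(y_1,y_2\mid a,b).$$

We omit zero rows and columns, which correspond to impossible observations. Let $X_a$ be the set of rows with action $a$, let $W_b$ be the set of columns with action $b$, and let $K_{ab}$ be the submatrix on $X_a\times W_b$.

1. The structure is *identifying* if, for each player and each of his actions, distinct mixed actions of the opponent give distinct distributions of his signal.

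2. It is *separable* if any two rows of $K$ are proportional or have disjoint supports. Equivalently, after reordering rows and columns, $K$ is a direct sum of positive rank-one blocks. We apply the same word to other nonnegative matrices.

3. It has *constant rank* if $\operatorname{rank}K_{ab}=\operatorname{rank}K$ for all $a$ and $b$.

Under separability both players know the block in which each date's observations fall. The sequence of these blocks before date $t$ is the *public history* $s_t$.

To interpret constant rank, let $r=\operatorname{rank}K$ and write

$$K(x,w)=\Phi_x\cdot\Psi_w,\qquad \Phi_x,\Psi_w\in\mathbb R^r. \tag{1}$$

Then $K_{ab}$ has rank $r$ if and only if both $\{\Phi_x:x\in X_a\}$ and $\{\Psi_w:w\in W_b\}$ span $\mathbb R^r$. Let $L_a$ be the linear span of the rows in $X_a$. Constant rank therefore says that $L_a$ does not depend on $a$, and that the corresponding span of columns does not depend on $b$.

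Under identification, for each $a$ the distributions of $y_1$ given $(a,b)$, $b\in B$, are linearly independent. Hence there is a function $\hat u$ of player one's observation with

$$u_1(a,b)=E[\hat u(x)\mid a,b]. \tag{2}$$

His expected payoff is then determined by the distribution of his own observations.

### 2.5 Remarks and Examples

**Example 1: Public signals.** Suppose both players see the same signal $y$. Then $K$ is the direct sum over $y$ of the matrices $\pi(y\mid\cdot,\cdot)$. Perfect monitoring is identifying and separable. Any product structure, in which $y$ consists of independent signals of the two actions, is separable.

If all $\pi(y\mid a,b)$ are positive, separability and constant rank both say that every matrix $\pi(y\mid\cdot,\cdot)$ has rank one. With only two signals this contradicts identification. Indeed, if $(\varphi_a\psi_b)$ and $(1-\varphi_a\psi_b)$ both have rank one, then $(\varphi_a-\varphi_{a'})(\psi_b-\psi_{b'})=0$ for all $a,a',b,b'$. So the signal ignores one of the players.

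**Example 2: Private readings of a common signal.** Let $z\in Z$ come from an identifying product structure with full support, and suppose nobody sees it. Given $z$, the players receive independent signals with positive probabilities $M_i(y_i\mid z)$, where $M_i$ has rank $|Z|$. This includes almost-public structures in the sense of Mailath and Morris (2002).

Here $K$ is a sum of $|Z|$ rank-one matrices, and each $K_{ab}$ has rank $|Z|$. The structure is identifying and has constant rank. It is not separable, since $K$ is positive and has rank above one.

**Example 3: Independent private noise.** Suppose the two signals have full support and are independent given the actions. Then $K$ is positive and each $K_{ab}$ has rank one. Identification forces $\operatorname{rank}K>1$, so it excludes both separability and constant rank.

**Example 4: Generic monitoring.** Suppose $2\le|Y_1|\le|Y_2|$. Each $K_{ab}$ has rank at most $|Y_1|$. Some structure has $\operatorname{rank}K>|Y_1|$: take $K_{ab}=K_{a'b}$ of rank $|Y_1|$, and $K_{ab'}\ne K_{a'b'}$. Minors are polynomials, so for Lebesgue almost every $\pi$ the matrix $K$ is positive and has rank above $|Y_1|$. Such a structure is neither separable nor of constant rank. If a player has only one signal, identification fails.

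## 3. Statement of the Main Results

For a history $h$ of player one, let $g^h$ be the mixed strategy that draws player two's history $h'$ from its conditional distribution given $h$ and then follows $g_{h'}$. Thus $g^h$ is what player one really faces after $h$, and $\tilde g^h$ is what he thinks he faces.

**Theorem 1.** *Let $\pi$ be identifying and have constant rank, and let $(f,g)$ be rational learners. Then almost surely*

$$\sup_k\left|U_1(k,g^{h_t})-U_1(k,\tilde g^{h_t})\right|\to0,$$

*where $k$ ranges over all strategies of player one. The same holds for player two, and $d(\mu^t,\mathcal C)\to0$.*

So each player learns the value of every strategy, including those he never tries. His actual continuation strategy becomes an approximate best response to the truth, with no modification off the path.

**Theorem 2.** *Let $\pi$ be identifying and separable, and let $(f,g)$ be rational learners. For every $\varepsilon>0$, almost surely, the following holds for all large $t$. The conditional distribution of the entire continuation path given $s_t$ is within $\varepsilon$, in total variation, of the play of an $\varepsilon$-Nash equilibrium. Moreover, $d(\mu^t,\mathcal N)\to0$.*

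For perfect monitoring this is the theorem of Kalai and Lehrer. Levy (2015) shows that, even there, closeness in total variation to an exact equilibrium cannot be required.

Our main result is that these two theorems cover all the structures under which learning always succeeds.

**Theorem 3.** *Let $\pi$ be any finite monitoring structure for two players with at least two actions each, and fix $\lambda_1,\lambda_2\in(0,1)$.*

*(a) Rational learning leads to Nash equilibrium if and only if $\pi$ is identifying and separable.*

*(b) Rational learning leads to correlated equilibrium if and only if $\pi$ is identifying and is either separable or of constant rank.*

*When the condition in either part fails, there are payoffs and rational learners for which the corresponding distance equals a positive constant along an arithmetic progression of dates.*

The classification also applies to incomplete information. Suppose a pair of types is drawn from a finite common prior. Each player learns his type, which determines his payoff function, and a Harsanyi–Nash equilibrium of the repeated game is played.

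**Corollary 1.** *The condition in Theorem 3(a) is necessary and sufficient for $d(\mu^t,\mathcal N)\to0$ to hold in all such equilibria, for every pair of types of positive probability. Here $\mu^t$ is conditional on the types and $\mathcal N$ refers to the realized game. The condition in Theorem 3(b) plays the same role for $\mathcal C$.*

Indeed, the strategies of the realized types are rational learners. Conversely, each counterexample in Section 6 is a Harsanyi–Nash equilibrium in which one player has a single type and the other has at most two.

Finally, call $\pi$ *$\eta$-perfect* if $Y_1=B$, $Y_2=A$, and $\pi(b,a\mid a,b)\ge1-\eta$ for all $a,b$. Let $\mathcal N_0$ be the set of Nash plays under perfect monitoring, with no lotteries.

**Theorem 4.** *Fix the stage payoffs and $\varepsilon>0$. There is $\eta>0$ such that, for every $\eta$-perfect structure and all rational learners,*

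$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\left[d\big(\mu_{f_{h_t},\,g_{h'_t}},\mathcal N_0\big)>\varepsilon\right]\le\varepsilon .$$

The bound $\eta$ does not depend on the beliefs, although monitoring errors may accumulate without limit.

## 4. Proof of Theorem 1

Two facts are used here and in the proofs of Theorems 2 and 4.

First, if $h$ has positive probability under $(f,g)$, it has positive probability under $(f,\tilde g)$. Hence $f_h$ is a best response to $\tilde g^h$.

Second, we use the theorem of Blackwell and Dubins (1962). If $P\ll P'$ are distributions of a sequence with values in a finite set, then the total variation distance between their conditional distributions of the future, given the past, tends to zero $P$-almost surely. Apply this to player one's observations. Let $e_t$ be the total variation distance between the distributions of his observations under $(f_{h_t},g^{h_t})$ and under $(f_{h_t},\tilde g^{h_t})$. Then

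$$e_t\to0\quad\text{almost surely.} \tag{3}$$

For a strategy $k$ and a history $\mathbf x$ of the same player, let $k[\mathbf x]$ be the product of the probabilities that $k$ gives to the actions in $\mathbf x$. For a strategy $\gamma$ of player two, put

$$Q_\gamma(x_1,\dots,x_m)=\sum_{w_1,\dots,w_m}\gamma[w_1,\dots,w_m]\prod_{j=1}^mK(x_j,w_j).$$

Under $(k,\gamma)$, player one observes $\mathbf x$ with probability $k[\mathbf x]Q_\gamma(\mathbf x)$. The function $Q_\gamma$ is linear in each row $K(x_j,\cdot)$. Linearity of this kind also underlies the predictive state representations of Littman, Sutton and Singh (2001).

**Lemma 1.** *Under constant rank there is a constant $M$ with the following property. For all strategies $k,\gamma,\gamma'$ and every history $\mathbf x$ of length $m$, the difference $\Delta=Q_\gamma-Q_{\gamma'}$ satisfies*

$$|\Delta(\mathbf x)|\le M^m\sum_{\mathbf x'}k[\mathbf x']\,|\Delta(\mathbf x')|,$$

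*where the sum is over histories of length $m$.*

*Proof.* There are coefficients $c(x,x')$ such that $K(x,\cdot)=\sum_{x'\in X_a}c(x,x')K(x',\cdot)$ for every $x$ and every $a$. Let $M=\max|c|$. For any mixed action $\beta$, averaging gives

$$K(x,\cdot)=\sum_a\beta(a)\sum_{x'\in X_a}c(x,x')K(x',\cdot).$$

Expand the first argument of $\Delta$ in this way, taking for $\beta$ the initial mixed action of $k$. In the term that begins with $x'_1$, expand the second argument with $\beta=k(x'_1)$, and continue. The result is

$$\Delta(\mathbf x)=\sum_{\mathbf x'}k[\mathbf x']\,\Delta(\mathbf x')\prod_{j=1}^m c(x_j,x'_j),$$

which gives the bound. //

Apply the lemma with $k=f_{h_t}$, $\gamma=g^{h_t}$ and $\gamma'=\tilde g^{h_t}$. The sum on the right is at most $2e_t$. By (3), almost surely $\Delta(\mathbf x)\to0$ for every finite $\mathbf x$.

Thus, for each $m$, the true and believed distributions of the next $m$ observations become close, uniformly over all continuation strategies of player one. By (2) and discounting, so do the payoffs. This proves the first assertion.

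Since $f_{h_t}$ is optimal against $\tilde g^{h_t}$, the regret

$$R_t=\sup_kU_1(k,g^{h_t})-U_1(f_{h_t},g^{h_t})$$

tends to zero almost surely. It is bounded, so $ER_t\to0$. The same holds for player two, and Lemma 5 of the Appendix gives $d(\mu^t,\mathcal C)\to0$. //

## 5. Proof of Theorem 2

We first reduce the problem to strategies that depend on public histories, as Fudenberg and Levine (1994) do for product structures. We then use the device of Kalai and Lehrer, in which each player switches to the other's belief about him when forecasts become inaccurate.

By separability there are positive functions $\varphi,\psi$ such that $K(x,w)=\varphi(x)\psi(w)$ when $x$ and $w$ belong to the same block. Given a strategy $\gamma$ of player two, assign to his history $h'=(w_0,\dots,w_{t-1})$ the weight $\gamma[h']\prod_j\psi(w_j)$. Let $\Gamma(s)$ be the total weight of his histories with public history $s$.

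If $\Gamma(s)>0$, let $\gamma^s$ draw one of these histories in proportion to its weight and continue from it according to $\gamma$. Let $\bar\gamma(s)$ be the initial mixed action of $\gamma^s$. If $\Gamma(s)=0$, choose $\bar\gamma(s)$ arbitrarily. We call $\bar\gamma$ a *public version* of $\gamma$. Make the same definitions for player one.

The probability of a pair of histories with the same public history is the product of their weights. This has three consequences.

1. Given $s$, the continuation play of $(f,g)$ is $\mu_{f^s,g^s}$.

2. We have $\gamma^h=\gamma^s$ for every possible history $h$ with public history $s$. In particular, if $s$ has positive probability, $f^s$ is a mixture of best responses to $\tilde g^s$, and so is a best response itself.

3. Replacing $\gamma$ by $\bar\gamma$ changes no payoff $U_1(k,\gamma)$.

For the last point, note that the distribution of player one's observations depends on $\gamma$ only through $\Gamma$. Also, for each block $z$,

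$$\Gamma(sz)=\Gamma(s)\sum_{w=(b,y_2)\text{ in }z}\bar\gamma(s)(b)\,\psi(w).$$

So $\gamma$ and $\bar\gamma$ have the same $\Gamma$, and (2) applies.

Let $\beta$ and $\tilde\beta$ be public versions of $g$ and $\tilde g$. By identification there is $c>0$ with $e_t\ge c\|\beta(s_t)-\tilde\beta(s_t)\|$. By (3) this difference tends to zero almost surely, and so does the corresponding difference for $f$ and $\tilde f$.

Fix $\eta>0$. Call a public history *bad* if either difference exceeds $\eta$ there. Almost every path has only finitely many bad prefixes. Put

$$\rho_t=\Pr[\,s_j\text{ is bad for some }j\ge t\mid s_t\,].$$

For $t\ge T$, this is at most the conditional probability of a bad prefix of length at least $T$. By Lévy's zero-one law, the latter converges to the indicator of that event. Letting $T\to\infty$ gives $\rho_t\to0$ almost surely.

Now fix $s=s_t$ of positive probability, and define a strategy $g'$ for a fresh copy of the game, whose public history we denote by $s'$. It follows $g^s$ until the concatenation $ss'$ is bad for the first time. From then on it plays $\tilde\beta(ss')$. Define $f'$ symmetrically.

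The strategy $g'$ has a public version within $\eta$ of $\tilde\beta(ss')$ at every $s'$. By consequence 3 and a date-by-date coupling,

$$|U_1(k,g')-U_1(k,\tilde g^s)|\le C\eta\qquad\text{for all }k,$$

where $C$ depends only on the game.

The pairs $(f^s,g^s)$, $(f^s,g')$ and $(f',g')$ behave identically until the first bad history. Their plays are therefore within $\rho_t$ of one another in total variation. Enlarging $C$ if necessary, we obtain for every $k$

$$
\begin{aligned}
U_1(k,g')&\le U_1(f^s,\tilde g^s)+C\eta\\
&\le U_1(f^s,g')+2C\eta\\
&\le U_1(f',g')+2C\eta+C\rho_t .
\end{aligned}
$$

The same holds for player two. Taking $\eta$ small and then $t$ large proves the first assertion.

Limits of $\varepsilon$-equilibria as $\varepsilon\to0$ are equilibria. By compactness, $d(\mu_{f^{s_t},g^{s_t}},\mathcal N)\to0$ almost surely. The distance to $\mathcal N$ is bounded and convex, and $\mu^t$ is the average of these conditional plays. Hence $d(\mu^t,\mathcal N)\to0$. //

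## 6. Proof of Theorem 3

Sufficiency follows from Theorems 1 and 2. We prove necessity in part (b) in Sections 6.1–6.3, and in part (a) in Section 6.4. Write $\lambda=\lambda_1$.

The following lemma turns a finite-horizon error into a permanent one, despite the grain of truth.

**Lemma 2.** *Let $g_0,g_1$ be strategies of player two in the game with $T$ dates, and let $f_0$ be a best response to $g_0$. Suppose that every best response to $g_0$ gives player one the same distribution of observations, and the same payoff, against $g_1$ as against $g_0$. Let $f,\hat g,g$ restart $f_0,g_0,g_1$, respectively, every $T$ dates. Then $f$ is a best response to $\alpha g+(1-\alpha)\hat g$ for all sufficiently small $\alpha>0$.*

*Proof.* Call each stretch of $T$ dates a round. An action is a *mistake* if player one's history within the current round is possible against $g_0$ and the action is not optimal there against $g_0$. There are finitely many such histories. So against $\hat g$ every mistake lowers the continuation value by at least some fixed $\ell>0$.

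A strategy that makes no mistakes plays a best response to $g_0$ in every round. It therefore earns the same payoff $V$ against $g$ and against $\hat g$. The strategy $f$ also earns $V$ against both.

Let $k$ be any strategy, and let $\tau\le\infty$ be the date of its first mistake. Every history within a round that contains no mistake is consistent with some best response to $g_0$. So $Q_{g_0}=Q_{g_1}$ on these histories, and $\tau$ has the same distribution against $g$ and $\hat g$. Compare $k$ with a strategy that agrees with it before $\tau$ and never makes a mistake. With $C=2\max|u_1|/(1-\lambda)$ this gives

$$U_1(k,\hat g)\le V-\ell\,E\lambda^\tau,\qquad U_1(k,g)\le V+C\,E\lambda^\tau .$$

It suffices to take $\alpha C\le(1-\alpha)\ell$. //

Under identification, the hypothesis on payoffs follows from the hypothesis on observations, by (2).

In Sections 6.1–6.3 we set $u_2=0$ and $\tilde f=f$. The lemma then makes $(f,g)$ a pair of rational learners, with $\mu^{nT}=\mu_{f,g}$ for every $n$. Since $\mathcal C$ is closed, it will be enough to show that $\mu_{f,g}\notin\mathcal C$.

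### 6.1 Failure of Identification

Suppose that two mixed actions $\beta_0\ne\beta_1$ of player two give player one the same distribution of signals when he plays $a$. Choose $v:B\to\mathbb R$ with mean $-1$ under $\beta_0$ and mean $1$ under $\beta_1$. Let $a$ pay zero, and let every other action pay $v(b)$.

Apply Lemma 2 with $T=1$, $g_0=\beta_0$, $g_1=\beta_1$ and $f_0=a$. In a correlated equilibrium with the resulting play, player one would earn zero. He could earn 1 by using another action at date 0 and $a$ thereafter. So $\mu_{f,g}\notin\mathcal C$.

From now on $\pi$ is identifying. For Sections 6.2 and 6.3, suppose it is neither separable nor of constant rank. Exchanging the players if necessary, assume that $L_a$ depends on $a$.

Let $S_a$ be the union of the supports of the rows in $X_a$. These are the observations that player two can make when player one uses $a$. We distinguish two cases, according to whether the following condition holds.

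> **(S)** For every action $a$ and every row $x$, the vector obtained from $K(x,\cdot)$ by setting its entries outside $S_a$ to zero belongs to $L_a$.

In both constructions player two mixes uniformly at date 0. For a function $v$ on columns, write

$$\langle x,v\rangle=\frac1{|B|}\sum_wK(x,w)v(w).$$

This is the expectation of $v(w_0)1\{x_0=x\}$ when player one uses the action in $x$.

### 6.2 The Case in Which (S) Fails

Here a deviation would give player one information that he wrongly believes to be useless.

There are actions $a\ne a'$, a row $x^*\in X_{a'}$, and a function $v$ vanishing outside $S_a$, with $|v|\le1$, such that

$$\langle x,v\rangle=0\ \text{ for all }x\in X_a,\qquad \langle x^*,v\rangle\ne0. \tag{4}$$

Fix two actions $b^-\ne b^+$. By identification, some observation $w^\circ\in W_{b^-}$ has probability $p>0$ under $(a,b^-)$ and probability $\delta p$ under $(a',b^-)$, where $0\le\delta<1$.

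For $\sigma\in[-1,1]$ define the nonnegative function $r_\sigma=1_{S_a}+\sigma v$. Put

$$c_1=(1-\delta)\frac{\langle x^*,r_0\rangle}{\langle x^*,1\rangle}\in(0,1-\delta],$$

$$D(\sigma)=\sum_{x\in X_{a'}}\max\big\{\langle x,r_\sigma\rangle-c_1\langle x,1\rangle,\ \delta\langle x,r_\sigma\rangle\big\}.$$

Each term is convex in $\sigma$. In the term for $x^*$, the two expressions are equal at $\sigma=0$ and have different slopes. Hence $D(1)+D(-1)>2D(0)$. Changing the sign of $v$ if necessary, we can choose $c_0\in\mathbb R$ with

$$D(0)<1-c_0-c_1<D(1). \tag{5}$$

Let $c(b)=c_1/\lambda$ for $b\ne b^+$, and choose $c(b^+)$ so that the average of $c$ over $B$ is $c_0$. For a small $\theta>0$ set

$$u_1(a',b)=1\{b=b^+\},\qquad u_1(a,b)=1\{b=b^+\}-\theta c(b).$$

Give all other actions a payoff so low that they are never optimal.

For $\sigma\in\{0,1\}$, the strategy $g_\sigma$ mixes uniformly at date 0. At date 2 it plays $b^+$ with probability

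$$\frac{\theta}{\lambda^2p}\,r_\sigma(w_0)\,1\{w_1=w^\circ\}.$$

In all other cases it plays $b^-$, up to date $T-1\ge2$. Take $\theta$ small enough that these numbers are probabilities, that $u_1(a,b^+)\ge u_1(a,b^-)$, and that $a'$ is strictly optimal from date 2 on. The last requirement can be met because $c(b^-)>0$.

*Best responses to $g_0$.* Subtract from all payoffs the amount $1/|B|$ that $b^+$ yields at date 0, and divide by $\theta$.

If player one starts with $a$, then $r_0(w_0)=1$ surely. At date 1 the action $a$ is worth $1-c_1$ and the action $a'$ is worth $\delta\le1-c_1$. Starting with $a$ is thus worth $1-c_0-c_1$.

If he starts with $a'$ and observes $x$, his two choices at date 1 are worth the two expressions in the corresponding term of $D(0)$. Starting with $a'$ is thus worth $D(0)$.

By (5), every best response starts with $a$. The fixed sequence $f_0=(a,a,a',\dots,a')$ is a best response.

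Given $x_0$, the variable $w_0$ is independent of the outcome at date 1. So after $a$, by (4), the probability of $b^+$ at date 2 given player one's history is the same under $g_0$ and $g_1$. Lemma 2 applies.

*The play is not in $\mathcal C$.* Suppose it were the play of a correlated equilibrium, and let $g^*$ be player two's marginal mixed strategy. Player one almost surely uses $a$ at dates 0 and 1. Hence, through date 2, $g^*$ agrees with $g_1$ after every history of positive probability. These include all $w_0\in S_a$ and all $(w_0,w^\circ)$ with $w_0\in S_a$.

Let player one ignore his recommendation. He plays $a'$ at date 0, the action attaining the maximum in $D(1)$ at date 1, and $a'$ forever after. Whatever $g^*$ does at other histories, his payoff at date 1 is at least what it would be against $b^-$. He receives all the rewards that $g_1$ would give at date 2, and all his payoffs from date 2 on are nonnegative. He therefore earns at least

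$$\frac1{|B|}+\theta D(1).$$

His equilibrium payoff is

$$\frac{1/|B|+\theta(1-c_0-c_1)}{1-\lambda^T}.$$

By (5) the deviation is profitable when $T$ is large, a contradiction.

### 6.3 The Case in Which (S) Holds

Here player one will misjudge the value of behaving after one signal as he does after another.

The sets $S_a$ cannot all be equal, since (S) would then make the spaces $L_a$ equal. So some observation $w^\circ$ of player two is possible under one action of player one and impossible under another. Let $b^-$ be the action in $w^\circ$, and fix $b^+\ne b^-$. Against $b^-$, the smallest probability that player one can give to $w^\circ$ is zero. Let $p>0$ be the largest.

**Lemma 3.** *There are an action $a$ and rows $x^*,x^\circ\in X_a$ such that, on the support $S$ of $x^*$, the row $x^\circ$ is not a multiple of $x^*$.*

*Proof.* Suppose two rows have overlapping supports, and each is a multiple of the other on the other's support. Then the supports are equal and the rows are proportional. Hence every nonseparable matrix has an ordered pair of rows with the stated property.

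Take such a pair $(x^*,x^\circ)$ in $K$, and let $a$ be the action in $x^*$. If the rows in $X_a$ formed a separable matrix, every vector in $L_a$ would be a multiple of $x^*$ on $S$. By (S) the same would hold for $x^\circ$, which it does not. So the rows in $X_a$ form a nonseparable matrix, and we can choose a new pair among them. //

Choose $v$ vanishing outside $S$, with $|v|\le1$, such that

$$\langle x^*,v\rangle=0,\qquad\langle x^\circ,v\rangle>0 .$$

Consider the space of functions that vanish outside $S$ and are orthogonal to $x^*$. Let $v_1,\dots,v_m$ list a basis of this space, the negatives of the basis vectors, and the indicator of the complement of $S$. The sum $\sum_j\max\{\langle x,v_j\rangle,0\}$ is zero exactly when $x$ is proportional to $x^*$. So for small $\kappa>0$,

$$J(x)=p\sum_{j=1}^m\max\{\langle x,v_j\rangle,0\}-\kappa\langle x,1_S\rangle$$

is negative on the rows proportional to $x^*$ and positive on all others.

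Let $u_1$ equal 1 at $(a,b^+)$ and 0 elsewhere. For $\sigma\in\{0,1\}$, the strategy $g_\sigma$ mixes uniformly at date 0. At date $m+2$ it plays $b^+$ with probability $\theta\rho_\sigma$, where

$$
\rho_\sigma=1_S(w_0)+
\begin{cases}
\sigma v(w_0), & w_1=w^\circ,\\[4pt]
\xi\Big(\sum_{j=1}^m v_j(w_0)1\{w_{j+1}=w^\circ\}-\kappa1_S(w_0)\Big), & w_1\ne w^\circ .
\end{cases}
$$

In all other cases it plays $b^-$, up to date $T-1\ge m+2$. We will choose $\xi>0$ small, then $\theta>0$ small, and then $T$ large. For small $\xi$ we have $\rho_\sigma\ge0$, because every $v_j$ is nonnegative outside $S$.

*Best responses to $g_0$.* For small $\theta$ every best response starts with $a$, since any other action loses $1/|B|$ at once. The action $a$ is also optimal at date $m+2$. Given $x_0$, the outcomes at dates $1,\dots,m+1$ are independent of $w_0$.

Suppose player one observes $x$ and then gives probability $p'$ to $w_1=w^\circ$. At date $j+1$ it is optimal to give $w^\circ$ probability $p$ if $\langle x,v_j\rangle>0$, and probability zero otherwise. The event $x_0=x$ then contributes

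$$\theta\lambda^{m+2}\big[\langle x,1_S\rangle+\xi(1-p')J(x)\big]$$

to his payoff after date 0. So every best response chooses $p'=p$ if $x$ is proportional to $x^*$, and $p'=0$ otherwise. Let $f_0$ be a best response that always plays $a$ at date $m+2$.

The difference $\rho_1-\rho_0$ is $v(w_0)1\{w_1=w^\circ\}$. If $x_0$ is proportional to $x^*$, it has mean zero given player one's history before date $m+2$. Otherwise, under a best response, the indicator vanishes. Lemma 2 applies.

*The play is not in $\mathcal C$.* Suppose it were the play of a correlated equilibrium. Let player one follow his recommended strategy, except that on observing $x^\circ$ at date 0 he continues as if he had observed $x^*$.

Given the actions at date 0, the signals at that date are independent of the recommended strategies. The rows $x^\circ$ and $x^*$ contain the same action. Hence, for $w\in S$, the continuation after $(x^\circ,w)$ under the deviation has the same distribution as the equilibrium continuation after $(x^*,w)$. For $w\notin S$ his continuation payoff is at least zero.

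Let $C$ bound the absolute value of the expression multiplying $\xi$ in $\rho_\sigma$. On the event $x_0=x^\circ$, the deviation contributes at least

$$\theta\lambda^{m+2}\big[\langle x^\circ,1_S\rangle+p\langle x^\circ,v\rangle-C\xi\big]$$

to his payoff after date 0. Obedience contributes at most

$$\theta\lambda^{m+2}\big[\langle x^\circ,1_S\rangle+C\xi\big]+\frac{\lambda^T}{1-\lambda}.$$

If $2C\xi<p\langle x^\circ,v\rangle$ and $T$ is large, the deviation is profitable. This contradiction completes the proof of part (b).

### 6.4 Constant Rank Without Separability

Since $\mathcal N\subseteq\mathcal C$, only this case remains for part (a). The players will use their signals as a correlation device, an idea that goes back to Lehrer (1991).

We first show that some $K_{ab}$ is not separable. Use the factorization (1). By constant rank, no $K_{ab}$ has a zero row or column. If $K_{ab}$ is separable, it has $r$ blocks. The vectors $\Phi_x$, $x\in X_a$, then lie on the $r$ rays of a basis, and the vectors $\Psi_w$, $w\in W_b$, lie on the rays of the dual basis. Either family of rays determines the other. If every $K_{ab}$ were separable, these rays would be the same for all $a$ and $b$, and $K$ would be separable.

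Fix a nonseparable $K_{ab}$, and regard it as a probability distribution $P$ on $X_a\times W_b$.

**Lemma 4.** *There are sets $E\subseteq X_a$, $F\subseteq W_b$ and numbers $p,q\in(0,1)$ such that*

1. *$P(F\mid x)\ge q$ for $x\in E$, and $P(F\mid x)\le q$ otherwise;*
2. *$P(E\mid w)\ge p$ for $w\in F$, and $P(E\mid w)\le p$ otherwise;*
3. *$q(1-p)\,P(E\times F^c)\ne p(1-q)\,P(E^c\times F)$.*

*Proof.* Join $x$ to $w$ when $P(x,w)>0$.

Suppose first that some connected component is not a complete bipartite graph. Choose a column in it that is not joined to all its rows, and let $E$ be the set of neighbors of that column. Let $F$ consist of the columns whose neighbors all lie in $E$. Then $P(F\mid x)>0$ exactly on $E$, and $P(E\mid w)=1$ exactly on $F$. So 1 and 2 hold for $q$ near zero and $p$ near one. Also $P(E^c\times F)=0$, while connectedness gives $P(E\times F^c)>0$. This proves 3.

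Otherwise all components are complete, and one has rank above one. On that component let $M$ be the maximum of

$$\chi(x,w)=\frac{P(x,w)}{P(x)P(w)},$$

attained in a column $w^*$. Every column satisfies $\sum_xP(x)\chi(x,w)=1$. If $\chi(\cdot,w^*)$ were constant on the component, all entries there would therefore equal $M$, and its rank would be one.

So the set $E$ of rows with $\chi(x,w^*)=M$ is a proper subset of the rows of the component. Put $F=\{w^*\}$ and $p=P(E\mid w^*)=MP(E)\in(0,1)$. Maximality of $M$ gives 2. The function $P(F\mid x)$ attains its maximum exactly on $E$, so 1 holds for a nonempty open interval of values of $q$. Since $P(E^c\times F)>0$, condition 3 fails for at most one of them. //

Define a coordination game by

$$u_1(\hat a,\hat b)=1\{\hat a\ne a\}\big(1\{\hat b\ne b\}-q\big),\qquad u_2(\hat a,\hat b)=1\{\hat b\ne b\}\big(1\{\hat a\ne a\}-p\big).$$

In a Nash equilibrium of this stage game, the probabilities of leaving $a$ and $b$ are $(0,0)$, $(1,1)$ or $(p,q)$. In each case the linear functional

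$$\Lambda=q(1-p)\Pr[\hat a\ne a,\ \hat b=b]-p(1-q)\Pr[\hat a=a,\ \hat b\ne b]$$

vanishes.

Use rounds of even length $T$. The players choose $(a,b)$ at every date of a round except date $T/2$. At that date player one leaves $a$ exactly when his first observation in the round was in $E$. Player two leaves $b$ exactly when his was in $F$.

For large $T$ this is a Nash equilibrium of the repeated game. A deviation at the first date of a round costs at least $\min(p,q)$ and affects the opponent only at date $T/2$. Other deviations do not affect the opponent and reveal nothing about his first observation. Behavior at date $T/2$ is optimal by conditions 1 and 2. With correct beliefs, the players are thus rational learners.

The play $\nu=\mu^{nT+T/2}$ does not depend on $n$. Its first actions have $\Lambda\ne0$ by condition 3, and this value does not depend on $T$. Its next $T-1$ action pairs are surely $(a,b)$.

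Suppose $\nu\in\mathcal N$. Then $\nu$ is an average of Nash plays, almost all of which have $(a,b)$ surely at dates $1,\dots,T-1$. Consider such an equilibrium. By constant rank, the set of possible observations of a player, given his action, does not depend on the other's action. So player two plays $b$ at those dates whatever player one does, and conversely.

Player one can therefore change his first action and play $a$ thereafter, losing at most $\lambda_1^T/(1-\lambda_1)$ in later payoffs. The same applies to player two. The first mixed actions thus form an $\varepsilon_T$-equilibrium of the stage game, where $\varepsilon_T\to0$. By compactness, $\Lambda$ tends to zero uniformly on these approximate equilibria. For large $T$ this contradicts the value of $\Lambda$ under $\nu$. //

## 7. Proof of Theorem 4

In this section strategies are defined on all sequences of observations, possible or not, so that the strategy spaces do not depend on $\pi$.

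We first claim that there is an integer $m\ge2$ with the following property. Let $\pi$ be $(1/m)$-perfect, let $k$ be a best response to $\tilde\gamma$, and let $\gamma$ be a best response to $\tilde k$. Suppose that each player's believed distribution of his first $m$ observations is within $1/m$ of their distribution under $(k,\gamma)$. Then $d(\mu_{k,\gamma},\mathcal N_0)\le\varepsilon$.

Otherwise take a counterexample for each $m$ and pass to a convergent subsequence. Plays and payoffs are jointly continuous in the strategies and in $\pi$. In the limit, monitoring is perfect, both best-response properties hold, and

$$\mu_{k,\tilde\gamma}=\mu_{k,\gamma}=\mu_{\tilde k,\gamma}.$$

Thus $(\tilde k,\tilde\gamma)$ agrees with $(k,\gamma)$ at every history of positive probability, and has the same play. It follows that $\tilde k$ earns as much as $k$ against $\tilde\gamma$, and similarly for player two. So $(\tilde k,\tilde\gamma)$ is a Nash equilibrium, as in Kalai and Lehrer (1993b). This contradiction proves the claim.

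Next we show that seeing the opponent's history would seldom improve a player's forecast. We use an entropy argument of the kind found in Gossner (2011). Let $\pi$ be $\eta$-perfect, with $\eta\le1/m$. Player one can guess $w_t$ from $x_t$ with error probability at most $\eta$. Fano's inequality gives

$$H(w_t\mid x_t)\le\omega(\eta):=-\eta\log\eta-(1-\eta)\log(1-\eta)+\eta\log(|A||B|).$$

Put $D_t=H(h'_t\mid h_t)$ and $I_t=I(x_t,\dots,x_{t+m-1};h'_t\mid h_t)$. By the chain rule,

$$D_{t+m}\le H(h'_t\mid h_{t+m})+m\omega(\eta)=D_t-I_t+m\omega(\eta).$$

Summing over $t$ yields $\limsup_T T^{-1}\sum_{t<T}I_t\le m\omega(\eta)$.

Compare the true distribution of player one's next $m$ observations given $h_t$ with their distribution given $(h_t,h'_t)$. By the inequalities of Pinsker and Markov, the total variation distance between them exceeds $1/(2m)$ with probability at most $2m^2I_t$. By (3), the probability that $e_t>1/(2m)$ tends to zero. The same statements hold for player two.

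Outside these events the claim applies to $(f_{h_t},g_{h'_t})$ and the updated beliefs. The upper limit in the theorem is therefore at most $4m^3\omega(\eta)$, which is below $\varepsilon$ for small $\eta$. //

## 8. Remarks

### 8.1 Does Better Information Help?

Not always. Add to perfect monitoring a pair of private signals that are independent of the actions and whose joint distribution is a positive matrix of rank two. The resulting structure is neither separable nor of constant rank. So learning can fail to reach correlated equilibrium although every action is seen.

Now keep these private signals, and replace the observation of actions by an identifying public product signal with full support. Constant rank holds, and Theorem 1 applies. The public noise shows a player reactions that he would otherwise have had to provoke.

### 8.2 Does Patience Help?

The classification is the same for all discount factors in $(0,1)$. The counterexamples do depend on those factors. We make no claim about fixing the beliefs and then letting the players become patient.

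### 8.3 What Is Not Classified?

Our plays include signals, because how a player responds to his signals is part of his behavior. The examples of Sections 6.1 and 6.4 fail already at the level of actions. Those of Sections 6.2 and 6.3 use the signals. In the Chicken example, too, the actions alone are distributed as in a Nash equilibrium, namely the one formed by the two false theories. A criterion that ignored signals would admit at least the structures found here, and might admit more.

Theorem 3 also quantifies over all payoffs. The Chicken example shows that failure does not require constant payoffs, but we have not classified the structures that succeed for generic payoffs. The case of three or more players remains open as well.

## References

Aumann, R. J. (1964), "Mixed and Behavior Strategies in Infinite Extensive Games," in *Advances in Game Theory*, Princeton University Press, 627–650.

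Battigalli, P., S. Cerreia-Vioglio, F. Maccheroni and M. Marinacci (2015), "Self-Confirming Equilibrium and Model Uncertainty," *American Economic Review*, 105, 646–677.

Blackwell, D. and L. Dubins (1962), "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

Cripps, M. W., G. J. Mailath and L. Samuelson (2004), "Imperfect Monitoring and Impermanent Reputations," *Econometrica*, 72, 407–432.

Cripps, M. W., G. J. Mailath and L. Samuelson (2007), "Disappearing Private Reputations in Long-Run Relationships," *Journal of Economic Theory*, 134, 287–316.

Fudenberg, D. and D. K. Levine (1993), "Self-Confirming Equilibrium," *Econometrica*, 61, 523–545.

Fudenberg, D. and D. K. Levine (1994), "Efficiency and Observability with Long-Run and Short-Run Players," *Journal of Economic Theory*, 62, 103–135.

Gossner, O. (2011), "Simple Bounds on the Value of a Reputation," *Econometrica*, 79, 1627–1641.

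Kalai, E. and E. Lehrer (1990), "Rational Learning Leads to Nash Equilibrium," Discussion Paper No. 895, Northwestern University.

Kalai, E. and E. Lehrer (1993a), "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019–1045.

Kalai, E. and E. Lehrer (1993b), "Subjective Equilibrium in Repeated Games," *Econometrica*, 61, 1231–1240.

Kalai, E. and E. Lehrer (1995), "Subjective Games and Equilibria," *Games and Economic Behavior*, 8, 123–163.

Lehrer, E. (1991), "Internal Correlation in Repeated Games," *International Journal of Game Theory*, 19, 431–456.

Levy, Y. J. (2015), "Limits to Rational Learning," *Journal of Economic Theory*, 160, 1–23.

Littman, M. L., R. S. Sutton and S. Singh (2001), "Predictive Representations of State," *Advances in Neural Information Processing Systems*, 14.

Mailath, G. J. and S. Morris (2002), "Repeated Games with Almost-Public Monitoring," *Journal of Economic Theory*, 102, 189–228.

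Wyeth, C., M. Hutter, J. Leike and J. Taylor (2025), "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.

## Appendix: Mixed Strategies and Correlated Equilibria

The game has perfect recall, so every mixture of strategies is equivalent to a behavior strategy, and conversely (Kuhn's theorem; see Aumann (1964)). The spaces of pure and of behavior strategies are compact and metrizable in the product topology, and plays and payoffs are continuous. The Nash plays therefore form a compact set, and every element of $\mathcal N$ is the average of a probability measure on that set.

A distribution $\nu$ on pairs $(\sigma_1,\sigma_2)$ of pure strategies is a correlated equilibrium if and only if

$$\int\chi(\sigma_1)\big[U_1(k,\sigma_2)-U_1(\sigma_1,\sigma_2)\big]\,d\nu\le0 \tag{6}$$

for every pure strategy $k$ and every continuous $\chi$ with values in $[0,1]$, and the same holds for player two. To obtain conditional optimality from (6), use a countable dense set of strategies $k$. These inequalities are linear and are preserved under weak limits. Hence $\mathcal C$ is compact and convex, and it contains $\mathcal N$.

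**Lemma 5.** *Let $(f,g)$ be any pair of strategies. If both players' expected regrets $ER_t$, defined in Section 4, tend to zero, then $d(\mu^t,\mathcal C)\to0$. If both are zero at date $t$, then $\mu^t\in\mathcal C$.*

*Proof.* Draw $(h_t,h'_t)$, and then draw pure strategies independently from $f_{h_t}$ and $g_{h'_t}$. The resulting distribution $\nu_t$ has play $\mu^t$.

For $\nu_t$, the left side of (6) is the expected gain from one particular continuation strategy: draw $\sigma_1$ as before, and replace it by $k$ with probability $\chi(\sigma_1)$. It is therefore at most $ER_t$. This proves the second statement. It also shows that, when the expected regrets tend to zero, every weak limit point of $\nu_t$ is a correlated equilibrium. Compactness gives the first statement. //
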